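# ADVERSARIAL STABILITY OF DEEP GCNS UNDER ADAM: A SHORT PROOF BY AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper bounds the adversarial generalization gap of vanilla and residual graph convolutional networks (GCNs) trained with Adam. We give a short, self-contained proof of both bounds, with their stated constants and no further hypotheses. Once each node state is divided by the square root of its degree, the graph filter is an average. A single forward estimate then covers both architectures, without backpropagation formulas, neighborhood counting, or a residual-path expansion. Adam's bias-corrected moments are also averages, so one scalar induction completes the proof. The argument also strengthens the result. For depth $K$ and maximum degree $d$, the factor $Kd^{K/2}$ in the gradient bound becomes $\sqrt{Kd}$, and the resulting gradient bound is sharp up to a factor of $\sqrt8$.

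## 1 INTRODUCTION

A stability bound for a GCN needs two estimates: how large a gradient can be, and how the optimizer transmits a change in its gradients. Anonymous (2027), called the *source paper* below, supplies both for adversarial training with Adam. Its main result is the generalization bound of its Theorem 2, together with the residual version in its Theorem 3. Its analysis factors gradients into forward and backward chains, counts $K$-hop neighborhoods, and expands the residual Jacobian into $2^K$ paths. It then compares two training runs through an intermediate Adam update.

We ask how much of this is needed. **(Q1) Graph Propagation.** Can the gradient be bounded without tracking the receptive field? **(Q2) Residual Architecture.** Do shortcuts require a separate argument? **(Q3) Optimizer Memory.** Can one scalar sequence control the parameters and both moments? A suitable norm on node states settles the first two questions. Induction on the expected gradient discrepancy settles the third.

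**Contributions.**

- **One Gradient Estimate.** In a degree-weighted maximum norm, every admissible filter is nonexpansive. A shortcut adds $1$ to the Lipschitz constant of a layer and changes nothing else.
- **One Induction.** The expected discrepancy between the gradients of two coupled runs is bounded by an explicit geometric sequence. Summing it proves the theorem.
- **A Stronger Bound.** The maximum degree enters only at the readout. This removes a factor exponential in depth from the gradient bound, which appears in both the prefactor and the exponent of the generalization bound.

Appendix A contains the entire proof and relies on no cited result.

## 2 RELATED WORK

**Stability and generalization.** We use the replacement argument of Bousquet & Elisseeff (2002) and the coupling of sampled indices of Hardt et al. (2016). Verma & Zhang (2019) applied these ideas to single-layer GCNs. The theorem reproved here, including the form of its constants, is due to Anonymous (2027).

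**Sensitivity of graph networks.** Layerwise weight perturbation is standard (Neyshabur et al., 2018; Liao et al., 2021). The closest GCN analysis is that of Cong et al. (2021). They bound the largest change of a node embedding, treat vanilla and residual networks separately, and lose $\sqrt d$ per layer. Tang & Liu (2023) similarly pay the maximum row sum of the filter at each GCN layer. We avoid this loss by weighting the maximum norm with the filter's Perron vector. That device is classical (Horn & Johnson, 2013), and weighted maximum norms have been used for implicit networks by Jafarpour et al. (2021).

**Sensitivity of Adam.** Nguyen et al. (2022) analyze the case $\beta_1=0$ through a coupled recursion for parameters and second moments. We take from Dereich & Jentzen (2024, Lemma 3.1) the view of Adam's direction as a Lipschitz function of the gradient history. Their proof also contains the Cauchy–Schwarz moment comparison used below. Their lemma assumes $\beta_1^2<\beta_2$, omits bias correction, and has different constants (see Remark 2). Gibson & Reisinger (2026, Appendix K.2) give a related estimate for AdamW. Our Lemma 2 is an elementary estimate of this known type.

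## 3 PRELIMINARIES

### 3.1 Model Formulation

For an undirected graph with adjacency matrix $A$, let $D$ be the degree matrix of $A+I$ and put $g(A)=D^{-1/2}(A+I)D^{-1/2}$. We write both architectures as

$$H^0=X,\qquad H^\ell=\theta H^{\ell-1}+\sigma\big(g(A)H^{\ell-1}W^{\ell-1}\big),\quad 1\le\ell\le K.$$

The residual network has $\theta=1$. The vanilla network has $\theta=0$, so the first term is absent and widths may vary.

The prediction at a target node $o$ is $f=\psi(H^K_o)$, where $H_o$ denotes row $o$ of $H$. The source paper's scalar readout is $\psi=\sigma$. We allow any differentiable, real-valued $\psi$ that obeys the same Lipschitz bound as $\sigma$. The parameters are $\mathcal W=(W^0,\dots,W^{K-1})$, and an unmarked norm $\|\cdot\|$ is the Euclidean norm of all entries.

### 3.2 Adversarial Risk and Optimization Dynamics

**Adversarial Risk.** The threat set $\Delta_A$ consists of the adjacency matrices $A'$ with $\|g(A')-g(A)\|_2\le\varepsilon_A$. Over this set, let $\tilde d_{\max}$ be the largest degree of $A'+I$ and let $\widetilde C_g$ be the largest value of $\|g(A')\|_2$. For an example $z=(o,y)$, define

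$$\widetilde{\mathcal L}(\mathcal W,z)=\max_{A'\in\Delta_A}\mathcal L\big(f(A',X,\mathcal W)_o,y\big).$$

Given the graph and features, the sample $S=(z_1,\dots,z_n)$ and a test example $z$ are i.i.d. Writing $\mathcal A_S$ for the trained parameters, we set

$$\mathrm{Gengap}_{\Delta_A}=\Big|\mathbb E\Big[\widetilde{\mathcal L}(\mathcal A_S,z)-\frac1n\sum_{i=1}^n\widetilde{\mathcal L}(\mathcal A_S,z_i)\Big]\Big|.$$

**Adam Dynamics.** Fix $\eta,\varepsilon_0>0$, $0\le\beta_1<1$, $0<\beta_2<1$, and an initialization independent of the data. At step $t$, Adam (Kingma & Ba, 2015) draws a uniform index $j_t$ and computes $\mathbf g_t=\nabla\widetilde{\mathcal L}(\mathcal W_{t-1},z_{j_t})$. With zero initial moments, its bias-corrected update is, entrywise,

$$\hat m_t=\sum_{s=1}^tp_{ts}\mathbf g_s,\qquad \hat v_t=\sum_{s=1}^tq_{ts}\mathbf g_s^2,\qquad u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\varepsilon_0},\qquad \mathcal W_t=\mathcal W_{t-1}-\eta u_t,$$

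where

$$p_{ts}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t},\qquad q_{ts}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^t}.$$

Each family of weights sums to one over $s\le t$. The output is $\mathcal A_S=\mathcal W_T$. In this notation, the constant in Equation (1) of the source paper is

$$c_T=\max_{1\le t\le T}\Big(\sum_{s=1}^tp_{ts}^2/q_{ts}\Big)^{1/2}.$$

### 3.3 Assumptions

The following conditions are contained in Assumptions 1–5 of the source paper.

**Assumption 1 (Bounded Features and Weights).** *Every row of $X$ has norm at most $C_x$. All iterates lie in an admissible set on which $\|W^\ell\|_2\le C_W$ for every $\ell$.*

**Assumption 2 (Activation).** *The entrywise activation $\sigma$ is differentiable and $\mu_\sigma$-Lipschitz, and $\sigma(0)=0$.*

**Assumption 3 (Loss Regularity).** *On the admissible set, uniformly over examples, $|\partial_f\mathcal L|\le M_f$. There the adversarial loss is differentiable and $\tilde\mu_{\mathcal W}$-Lipschitz, and its gradient is $\tilde\nu_{\mathcal W}$-Lipschitz. These constants may depend on the architecture.*

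## 4 STABILITY BOUNDS FOR VANILLA AND RESIDUAL GCNS

### 4.1 Two Averaging Estimates

The first lemma is the only place where the graph and the architecture enter.

**Lemma 1 (Gradient Bound).** *Under Assumptions 1–3, every admissible $\mathcal W$ and every example $z$ satisfy*

$$\|\nabla\widetilde{\mathcal L}(\mathcal W,z)\|\le G:=\sqrt{K\tilde d_{\max}}\;M_fC_x\mu_\sigma^2\,(\theta+\mu_\sigma C_W)^{K-1}.$$

The second lemma is deterministic. For $M\ge0$, write $a(M)=\varepsilon_0^{-1}+2Mc_T\varepsilon_0^{-2}$.

**Lemma 2 (Adam Direction).** *Let $(\mathbf g_s)$ and $(\mathbf g'_s)$ be sequences of vectors of norm at most $G$. For $t\le T$, their Adam directions satisfy*

$$\|u_t-u'_t\|\le\sum_{s=1}^t\Big(\frac{p_{ts}}{\varepsilon_0}+\frac{2Gc_Tq_{ts}}{\varepsilon_0^2}\Big)\|\mathbf g_s-\mathbf g'_s\|.$$

*The coefficients on the right sum to $a(G)$.*

### 4.2 The Generalization Bound

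Define

$$\zeta(M)=\eta\tilde\nu_{\mathcal W}a(M),\qquad B(M)=\frac{2\tilde\mu_{\mathcal W}\eta M}{n}\,a(M)\,\frac{e^{T\zeta(M)}-1}{\zeta(M)},$$

where the last fraction is read as $T$ when $\zeta(M)=0$.

**Theorem 1 (Generalization under Structural Attacks).** *Under Assumptions 1–3, both architectures satisfy*

$$\mathrm{Gengap}_{\Delta_A}\le B(G)\le B(M_\theta),$$

*where*

$$M_\theta=KM_f\sqrt{\tilde d_{\max}^K}\,C_x\mu_\sigma^2\widetilde C_g\,(\theta+\mu_\sigma\widetilde C_gC_W)^{K-1}.$$

The constants $M_0$ and $M_1$ equal $M_{\rm van}$ and $M_{\rm res}$ in Equations (2) and (4) of the source paper. Thus $B(M_0)$ and $B(M_1)$ are exactly the bounds of its Theorems 2 and 3. Table 1 compares the two arguments.

Table 1: Ingredients described in the source paper and their replacements.

| Task | Source paper | This proof |
|---|---|---|
| Graph dependence | Spectral norms and $K$-hop neighborhood sizes | The averaging identity (1) |
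| Layer gradients | Forward and backward factorization | Changing one weight matrix in the forward pass |
| Shortcuts | Expansion into $2^K$ path Jacobians | Setting $\theta=1$ |
| Sample replacement | Intermediate update with the primed run's moments | One indicator term in (4) |
| Accumulation | Cumulative recursion over both moment histories | Lemma 2 and one geometric sequence |

**Remark 1 (Sharp Degree Dependence).** *The constant $G$ is smaller than $M_\theta$ by a factor of at least $\sqrt K\,\tilde d_{\max}^{(K-1)/2}$. At every depth and for both architectures, star graphs attain the bound of Lemma 1 within a factor of $\sqrt8$ (Appendix B.1).*

**Remark 2 (Dependence on $\varepsilon_0$).** *Weights of the kind used by Dereich & Jentzen (2024) allow $a(G)$ to be replaced throughout $B(G)$ by $\varepsilon_0^{-1}(1+2c_T/\sqrt{1-\beta_2})$ (Appendix B.2). This constant is smaller than $a(G)$ exactly when $G>\varepsilon_0/\sqrt{1-\beta_2}$. We use Lemma 2 because it recovers the source bound for all parameter values.*

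**Remark 3 (Feature Attacks).** *The proof uses the threat set only to bound degrees and feature norms. The bound $B(G)$ therefore also holds for feature and joint attacks, provided $C_x$ bounds the perturbed feature rows and Assumption 3 holds for that threat set.*

## 5 CONCLUSION

The adversarial generalization bounds for Adam-trained GCNs follow from two averaging estimates and one induction. The same argument covers vanilla and residual networks, and it shows that the degree factor in the gradient bound need not grow with depth.

## LIMITATIONS

Like the source paper, we assume bounded iterates, independent examples, and a smooth maximized loss. The bound remains exponential in $T\zeta(G)$, and only the gradient estimate is shown to be sharp. Lemma 1 uses the degree normalization of the stated filter. The source paper's appendices were not available to us, so Table 1 rests on its main text. The form of its constants suggests that its proof contains an estimate close to Lemma 2, for which we claim no novelty.

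## A PROOF OF THE GENERALIZATION BOUND

### A.1 Proof of Lemma 1

Fix $\mathcal W$, $z$, and a maximizing graph $A'$. As a function of the parameters, the adversarial loss minus the loss on $A'$ is nonnegative and vanishes at $\mathcal W$. The two losses therefore have the same gradient there, and we may work on the fixed graph $A'$.

Let $d_i\ge1$ be the degrees of $A'+I$, and set $\|H\|_*=\max_i\|H_i\|/\sqrt{d_i}$. The right side of

$$\frac{(g(A')H)_i}{\sqrt{d_i}}=\sum_k\frac{(A'+I)_{ik}}{d_i}\,\frac{H_k}{\sqrt{d_k}}\tag{1}$$

is a convex combination, so $\|g(A')HW\|_*\le\|H\|_*\|W\|_2$. Each layer is therefore Lipschitz in $\|\cdot\|_*$ with constant $\lambda=\theta+\mu_\sigma C_W$. Each layer also maps $0$ to $0$, so $\|H^{\ell-1}\|_*\le\lambda^{\ell-1}C_x$.

Now add a matrix $V$ to $W^{\ell-1}$ alone. In $\|\cdot\|_*$, the state $H^\ell$ moves by at most $\mu_\sigma\lambda^{\ell-1}C_x\|V\|$. The later layers multiply this by at most $\lambda^{K-\ell}$, and the readout by at most $\mu_\sigma\sqrt{\tilde d_{\max}}$. Since $|\partial_f\mathcal L|\le M_f$, each of the $K$ blocks of the loss gradient has norm at most

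$$M_f\,\mu_\sigma^2\sqrt{\tilde d_{\max}}\,\lambda^{K-1}C_x=G/\sqrt K.$$

Summing the squares proves the lemma. ∎

### A.2 Proof of Lemma 2

Fix $t$ and drop it from the notation. Work entrywise, with $r=\sqrt{\hat v}$ and $r'=\sqrt{\hat v'}$. Then

$$u-u'=\frac{\hat m-\hat m'}{r+\varepsilon_0}+\frac{\hat m'(r'-r)}{(r+\varepsilon_0)(r'+\varepsilon_0)}.\tag{2}$$

By Cauchy–Schwarz, $|\hat m'|\le(\sum_sp_s^2/q_s)^{1/2}r'\le c_Tr'$. The two numerators thus satisfy

$$|\hat m-\hat m'|\le\sum_sp_s|\mathbf g_s-\mathbf g'_s|,\qquad |\hat m'|\,|r-r'|\le c_T|r^2-r'^2|\le2Gc_T\sum_sq_s|\mathbf g_s-\mathbf g'_s|.$$

The denominators are at least $\varepsilon_0$ and $\varepsilon_0^2$. Take Euclidean norms and apply the triangle inequality. ∎

### A.3 Proof of Theorem 1

Write $a=a(G)$ and $\zeta=\zeta(G)$. Fix $S$ and a sample $S^{(i)}$ that differs from it only in position $i$. Run Adam on both with the same initialization and indices, and mark the second run with primes. We claim that

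$$\mathbb E\|\mathbf g_t-\mathbf g'_t\|\le b_t:=\frac{2G}{n}(1+\zeta)^{t-1},\qquad 1\le t\le T.$$

Suppose the claim holds up to time $t$, which is vacuous for $t=0$. Since $(b_s)$ is nondecreasing, Lemmas 1 and 2 give $\mathbb E\|u_s-u'_s\|\le ab_s$ for all $s\le t$. Hence

$$\mathbb E\|\mathcal W_t-\mathcal W'_t\|\le\eta a\sum_{s=1}^tb_s.\tag{3}$$

If $t<T$, the runs use the same example at the next step unless $j_{t+1}=i$. Therefore

$$\|\mathbf g_{t+1}-\mathbf g'_{t+1}\|\le\tilde\nu_{\mathcal W}\|\mathcal W_t-\mathcal W'_t\|+2G\,\mathbf 1\{j_{t+1}=i\}.\tag{4}$$

The right side has expectation at most $\zeta\sum_{s\le t}b_s+2G/n=b_{t+1}$. This proves the claim.

By (3) at $t=T$ and $1+\zeta\le e^\zeta$, every example $z$ satisfies

$$\mathbb E\big|\widetilde{\mathcal L}(\mathcal A_{S^{(i)}},z)-\widetilde{\mathcal L}(\mathcal A_S,z)\big|\le\tilde\mu_{\mathcal W}\eta a\sum_{s=1}^Tb_s\le B(G).\tag{5}$$

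Now let $S$ be random, and form $S^{(i)}$ by replacing $z_i$ with the independent test example $z$. The pairs $(S,z)$ and $(S^{(i)},z_i)$ have the same law, so (5) gives

$$\mathrm{Gengap}_{\Delta_A}=\Big|\frac1n\sum_{i=1}^n\mathbb E\big[\widetilde{\mathcal L}(\mathcal A_{S^{(i)}},z_i)-\widetilde{\mathcal L}(\mathcal A_S,z_i)\big]\Big|\le B(G).$$

Finally, (1) shows that $g(A')$ fixes the vector $(\sqrt{d_k})_k$. Thus $\widetilde C_g\ge1$ and $G\le M_\theta$. Since $B$ is nondecreasing, $B(G)\le B(M_\theta)$. ∎

## B AUXILIARY CALCULATIONS

Theorem 1 does not depend on this appendix.

### B.1 Sharpness on Star Graphs

Take an unperturbed star with $d\ge2$ nodes and center $o$, so that $\tilde d_{\max}=d$. Use width one, $\sigma(x)=\psi(x)=\mu_\sigma x$, and $\mathcal L(f,y)=M_ff$. Set all features to $C_x$ and all weights to $C_W$. With $g=g(A)$, each of the $K$ partial derivatives of the loss at $o$ equals

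$$M_fC_x\mu_\sigma^2\,\big[g(\theta I+\mu_\sigma C_Wg)^{K-1}\mathbf 1\big]_o.$$

We have $g^k=D^{1/2}P^kD^{-1/2}$ for the random-walk matrix $P=D^{-1}(A+I)$. From any node, one step of this walk ends at a leaf with probability at least $1/2$. Leaves have degree $2$ in $A+I$, so $[g^k\mathbf 1]_o\ge\sqrt{d/8}$ for all $k\ge1$. Expanding the power shows that each partial derivative is at least $G/\sqrt{8K}$. The gradient norm is therefore at least $G/\sqrt8$.

### B.2 The Alternative Adam Constant

Since $|\hat m'|\le c_Tr'$, the last term of (2) is at most $c_T|r-r'|/\varepsilon_0$ in absolute value. The reverse triangle inequality gives

$$|r-r'|\le\Big(\sum_sq_s|\mathbf g_s-\mathbf g'_s|^2\Big)^{1/2}\le\sum_s\sqrt{q_s}\,|\mathbf g_s-\mathbf g'_s|.$$

Lemma 2 therefore also holds with coefficients $(p_{ts}+c_T\sqrt{q_{ts}})/\varepsilon_0$. Moreover,

$$\sum_{s=1}^t\sqrt{q_{ts}}=\frac{1+\sqrt{\beta_2}}{\sqrt{1-\beta_2}}\cdot\frac{1-\beta_2^{t/2}}{\sqrt{1-\beta_2^t}}\le\frac2{\sqrt{1-\beta_2}}.$$

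The induction in Appendix A.3 uses only that the coefficients are deterministic, nonnegative, and sum to at most $a$. This proves Remark 2.
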